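\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ptr}{\mathcal{P}_{\mathrm{train}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{How weak is greedy control? Sharp constants for parametrized optimal control problems with compact Gramians}
\author{Claude}
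\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the residual-based greedy algorithm for parametrized linear-quadratic optimal control problems with a terminal penalty. Kleikamp, Lazar and Molinari proved that it is a weak greedy algorithm, with a constant that degenerates as the penalty weight~$\kappa$ grows. We bound the product of the greedy constants of any~$n$ steps, and the number of steps whose constant is below a given level, by geometric quantities of the control system. Up to a factor per step that tends to one as the training set is refined, both bounds are optimal over all Lipschitz targets for \emph{every} infinite-dimensional system with compact Gramians, an invertible terminal weight and no isolated parameters. For parabolic systems with~$m$ scalar controls and holomorphic dependence on~$p$ parameters, all but~$\mathcal{O}(m\log^{p+3}\kappa)$ steps have an absolute greedy constant on a sufficiently fine training set, however small the tolerance. This order is attained. We also give a variant whose constant is arbitrarily close to one in every step. For compact Gramians, the number of additional snapshots it needs is bounded independently of the tolerance and of the targets.
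\end{abstract}

\section{Introduction}
This paper deals with families of linear control systems that are to be steered close to a target at low energy. Each optimal control is determined by a final time adjoint state, which solves a linear equation involving the controllability Gramian. When many parameters have to be treated, one approximates these states in a reduced space spanned by a few of them, the snapshots.

Lazar and Zuazua~\cite{LZ} proposed to select the snapshots greedily by the size of a residual. Kleikamp, Lazar and Molinari~\cite{KLM} carried this over to problems with a terminal weight~$M$. Suppose that the product~$M\Lambda_\mu$ with the Gramian is positive-semidefinite. Their main result~\cite[Theorem~5]{KLM} states that the procedure reaches a prescribed accuracy on the whole parameter set and is a weak greedy algorithm with constant
\begin{equation}\label{eq:old}
 \gamma=\frac{1}{C_\varphi+C_\Lambda},\qquad C_\Lambda=\sup_\mu\norm{I+M\Lambda_\mu},
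\end{equation}
where~$C_\varphi$ is the Lipschitz constant of the solution map. Convergence rates then follow from the general theory~\cite{BCDDPW,DPW,W,LS}, at the price of a factor~$\gamma^{-1}$ or~$\gamma^{-2}$. This price can be high. For~$M=\kappa I$ the number~$C_\Lambda$ grows linearly in~$\kappa$, and for boundary control it can blow up under mesh refinement.

The method has since been extended to time-varying and fully reduced systems~\cite{KR}. The recent paper~\cite{KLMu} treats unbounded generators and shows that moving targets lead to slowly decaying Kolmogorov widths, hence to long greedy runs. The efficiency constant of the residual in~\cite{KLMu} is still the operator norm in~\eqref{eq:old}. For other parametrized equations, large constants have been addressed by changing the error estimator, through stabilization~\cite{DPWe}, preconditioning~\cite{ZN}, randomization~\cite{SZP} or hierarchical spaces~\cite{HORU}. We are not aware of earlier work that determines how often the loss~\eqref{eq:old} can occur within one run.

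We answer this question by duality. The losses of a run are governed by Gram--Schmidt heights of vectors in the set
\[
 \cZ=\{(I+M\Lambda_\mu)^*y:\ \mu\in\cP,\ \norm{y}\le1\},
\]
which depends neither on the initial states nor on the targets. Apart from a factor~$1+\omega$ per step, where~$\omega$ measures the fineness of the training set, the results are as follows.
\begin{itemize}
\item The accumulated loss of~$n$ steps is at most the largest volume~$V_n(\cZ)$ spanned by~$n$ vectors of~$\cZ$ (Theorem~\ref{thm:main}). The case~$n=1$ is the theorem of~\cite{KLM}. For compact Gramians in infinite dimensions, the mean loss~$V_n(\cZ)^{1/n}$ tends to one.
\item The bound is optimal for each such system, provided that~$M$ is invertible and there are no isolated parameters. The same holds for our bound on the number of poor steps (Theorem~\ref{thm:sharp}).
\item Let~$\kappa=\norm{M}$ and let there be~$m$ scalar controls. For bounded operators that are Lipschitz in~$p$ parameters, the worst mean loss is of order~$1+\kappa n^{-1/p}$ (Theorem~\ref{thm:lip}). For holomorphic families of parabolic type, the worst number of poor steps is of order~$m\log^{p+3}\kappa$ (Theorem~\ref{thm:hol}). In the latter case, for algebraically decaying widths, $\kappa$~enters the bound on the basis size through this additive term instead of a power of~$C_\Lambda$.
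\item A variant that may reject snapshots is weak greedy in every step with any prescribed constant below one. For compact Gramians, the number of rejections is bounded independently of the tolerance and the targets (Theorem~\ref{thm:reject}).
\end{itemize}
Unbounded operators are allowed in the general results. If the equation is symmetrized in the standard way, the positivity assumption on~$M\Lambda_\mu$ is not needed.

Several of our tools have precedents. Comparing greedy errors with volumes spanned by snapshots is the technique of~\cite{DPW,W,LS}. For a single equation of the form identity plus compact, related effects underlie the superlinear convergence of Krylov methods~\cite{Win,Mo}. Counting almost independent vectors by a determinant is familiar from the eluder dimension~\cite{RV}.

Section~\ref{sec:problem} introduces the control problem. Section~\ref{sec:greedy} contains the analysis of the greedy algorithm and the proof of its optimality. In Section~\ref{sec:classes} we evaluate the constants for classes of systems, and Section~\ref{sec:reject} presents the variant and its costs. We conclude in Section~\ref{sec:conclusion}.

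\section{Parametrized Optimal Control Problems}\label{sec:problem}
We first describe the setting and then reduce it to a linear equation in the state space.

\subsection{Notation and Problem Definition}
The state space~$X$ and the control space~$U$ are real Hilbert spaces, $\cP$~is a compact subset of a Banach space, and~$T>0$. For~$\mu\in\cP$ we minimize
\[
 \mathcal{J}_\mu(u)=\frac12\ip{x(T)-x_\mu^T}{M(x(T)-x_\mu^T)}+\frac12\int_0^T\ip{u(t)}{Ru(t)}\,dt
\]
subject to~$\dot x=A_\mu x+B_\mu u$ and~$x(0)=x_\mu^0$. The weights~$M$ and~$R$ are bounded and self-adjoint, $R$~is coercive, and~$M\ge0$ has norm~$\kappa>0$. We equip~$G=L^2(0,T;U)$ with the scalar product~$\int_0^T\ip{u}{Rv}\,dt$ and put
\[
 S_\mu u=\int_0^Te^{(T-t)A_\mu}B_\mu u(t)\,dt,\qquad g_\mu=e^{TA_\mu}x_\mu^0-x_\mu^T .
\]
Thus~$x(T)-x_\mu^T=g_\mu+S_\mu u$. The following hypothesis is always in force.

\begin{assumption}[Lipschitz continuity of the final state]\label{as:lip}
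The maps~$\mu\mapsto S_\mu\in\mathcal{L}(G,X)$ and~$\mu\mapsto g_\mu\in X$ are well defined and Lipschitz continuous.
\end{assumption}

It holds in the setting of~\cite{KLM}, where~$A_\mu$ and~$B_\mu$ are bounded and all data are Lipschitz in~$\mu$. It also allows for semigroup generators and admissible unbounded control operators.

\subsection{The Linear System for the Final Time Adjoint}
Let~$\Lambda_\mu=S_\mu S_\mu^*$ be the weighted Gramian. Setting the gradient of~$\mathcal{J}_\mu$ to zero shows that the optimal control is~$-S_\mu^*\varphi_\mu^*(T)$, where~$(I+M\Lambda_\mu)\varphi^*_\mu(T)=Mg_\mu$. We write this equation as
\begin{equation}\label{eq:system}
 L_\mu\varphi_\mu=f_\mu,\qquad L_\mu=I+K_\mu,
\end{equation}
in one of two ways.
\begin{itemize}
\item[(O)] In the original formulation of~\cite{KLM}, $K_\mu=M\Lambda_\mu$, $f_\mu=Mg_\mu$ and~$\varphi_\mu^*(T)=\varphi_\mu$. As there, we require~$\ip{M\Lambda_\mu x}{x}\ge0$ for all~$x$ and~$\mu$.
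\item[(S)] In the symmetrized formulation, $K_\mu=M^{1/2}\Lambda_\mu M^{1/2}$, $f_\mu=M^{1/2}g_\mu$ and~$\varphi_\mu^*(T)=M^{1/2}\varphi_\mu$. No further assumption is made.
\end{itemize}
For~$M=\kappa I$ the two differ only by a scaling of the unknown. All results below hold for both. In either case, $K_\mu=\kappa E\Lambda_\mu F$ with fixed contractions~$E$ and~$F$, and~$\ip{L_\mu x}{x}\ge\norm{x}^2$. Hence~$\norm{L_\mu^{-1}}\le1$, and the residual is a reliable error estimator:
\begin{equation}\label{eq:reliable}
 \norm{\varphi_\mu-q}\le\eta_\mu(q)\coloneqq\norm{f_\mu-L_\mu q}\qquad\text{for all }q\in X .
\end{equation}
The map~$\mu\mapsto\varphi_\mu$ has a Lipschitz constant~$C_\varphi>0$. We set~$C_\Lambda=\max_\mu\norm{L_\mu}$ and
\begin{gather*}
 \cM=\{\varphi_\mu:\mu\in\cP\},\\
 \cZ=\{L_\mu^*y:\mu\in\cP,\ \norm{y}\le1\},\qquad \cK=\{K_\mu y:\mu\in\cP,\ \norm{y}\le1\}.
\end{gather*}
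Of these three sets, only~$\cM$ depends on the initial and target states.

\section{Reduced Order Modeling by a Greedy Algorithm}\label{sec:greedy}
After some geometric preliminaries we prove a duality lemma for the residual. We then apply it to the greedy algorithm and show that the resulting bounds cannot be improved.

\subsection{Volumes, Chains and Kolmogorov Widths}
The \emph{heights} of a sequence~$z_0,\dots,z_{n-1}\in X$ are the numbers
\[
 h_k=\dist(z_k,\Span\{z_j:j>k\}).
\]
Their product~$\vol(z_0,\dots,z_{n-1})$ is the square root of the Gram determinant and does not depend on the order of the vectors. We call the sequence an \emph{$s$-chain} if all its heights exceed~$s$. For a nonempty bounded set~$\cE\subset X$, let~$D(\cE,s)$ be the supremum of the lengths of~$s$-chains in~$\cE$, and let
\begin{gather*}
 V_n(\cE)=\sup_{z_k\in\cE}\vol(z_0,\dots,z_{n-1}),\qquad v_n(\cE)=V_n(\cE)^{1/n},\\
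 d_n(\cE)=\inf_{\dim W\le n}\,\sup_{z\in\cE}\dist(z,W),
\end{gather*}
with~$V_0=1$. An~$s$-chain of length~$n$ forces~$v_n(\cE)>s$. The next lemma is of a known type, see~\cite{DPW,W}. We prove the form that we need.

\begin{lemma}[Volumes and widths]\label{lem:vol}
We have~$\lim_nv_n(\cE)=\lim_nd_n(\cE)$. If~$d_j(\cE)\le c_0+c_1(j+1)^{-\alpha}$ for all~$j\ge0$, with~$c_0,c_1\ge0$ and~$\alpha>0$, then
\[
 v_n(\cE)\le(2e)^{\alpha+1/2}\,(c_0+c_1n^{-\alpha})\qquad\text{for all }n\ge1 .
\]
\end{lemma}
\begin{proof}
Take~$n$ vectors in~$\cE$, and let~$s_1\ge\dots\ge s_n$ be the singular values of the operator~$\mathbb{R}^n\to X$ with these columns. The volume is~$\prod_js_j$, and the Eckart--Young theorem gives~$\sum_{j>i}s_j^2\le n\,d_i(\cE)^2$. With~$i=\lfloor j/2\rfloor$ we obtain
\[
 s_j\le(2n/j)^{1/2}d_{\lfloor j/2\rfloor}(\cE)\le(2n/j)^{\alpha+1/2}(c_0+c_1n^{-\alpha}).
\]
The stated estimate follows from~$n^n/n!\le e^n$.

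For~$i<n$, the inequality of arithmetic and geometric means yields
\[
 V_n(\cE)\le\big(\sqrt n\,d_0(\cE)\big)^i\Big(\frac{n\,d_i(\cE)^2}{n-i}\Big)^{(n-i)/2}.
\]
Thus~$\limsup_nv_n(\cE)\le d_i(\cE)$ for every~$i$. Conversely, choosing each vector almost as far as possible from the span of the previous ones shows that~$v_n(\cE)\ge d_{n-1}(\cE)$.
\end{proof}

\subsection{Effectivity of the Residual along Nested Spaces}
For a finite-dimensional subspace~$W$, the smallest residual~$\min_{q\in W}\eta_\mu(q)$ equals~$\dist(L_\mu\varphi_\mu,L_\mu W)$. It may exceed~$\dist(\varphi_\mu,W)$ by a factor of up to~$C_\Lambda$. Along nested spaces these factors constrain each other, even if the parameter changes.

\begin{lemma}[Effectivities are bounded by heights]\label{lem:dual}
For~$k=0,\dots,n-1$ let~$\nu_k\in\cP$, let~$W_k\subset X$ be a finite-dimensional subspace, and let~$x_k\notin W_k$. Assume that~$W_k+\Span\{x_k\}\subset W_j$ whenever~$k<j$. Then there are~$z_0,\dots,z_{n-1}\in\cZ$ whose heights satisfy
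\[
 h_k\ge\theta_k\coloneqq\frac{\dist(L_{\nu_k}x_k,L_{\nu_k}W_k)}{\dist(x_k,W_k)} .
\]
\end{lemma}
\begin{proof}
Let~$e_k$ be the normalized component of~$x_k$ orthogonal to~$W_k$. Then we have~$\theta_k=\dist(L_{\nu_k}e_k,L_{\nu_k}W_k)>0$. Let~$y_k$ be the normalized component of~$L_{\nu_k}e_k$ orthogonal to~$L_{\nu_k}W_k$, and put~$z_k=L_{\nu_k}^*y_k\in\cZ$. By construction, $z_k\perp W_k$ and~$\ip{z_k}{e_k}=\theta_k$. For~$j>k$ we have~$e_k\in W_j$ and hence~$e_k\perp z_j$. Therefore~$h_k\ge\ip{z_k}{e_k}=\theta_k$.
\end{proof}

\subsection{Error Analysis of the Greedy Algorithm}
We state the algorithm of~\cite{KLM} with a free parameter~$\omega$ for the fineness of the training set. The choices made there are~$\omega=C_\varphi/C_\Lambda$ and~$\delta=\tilde\eps/C_\Lambda$.

\begin{algorithm}[Offline greedy procedure]\label{alg:greedy}
The input consists of~$\eps>0$ and~$\omega>0$.
\begin{enumerate}
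\item Put~$\tilde\eps=\eps/(1+\omega)$. Choose~$\delta\le\omega\tilde\eps/C_\varphi$ and a finite set~$\Ptr\subset\cP$ that has a point within distance~$\delta$ of each~$\mu\in\cP$. Put~$k=0$ and~$X^0=\{0\}$.
\item Compute~$\rho_k=\max_{\mu\in\Ptr}\min_{q\in X^k}\eta_\mu(q)$ and a maximizer~$\mu_{k+1}$.
\item If~$\rho_k\le\tilde\eps$, return~$N=k$ and~$X^N$. Otherwise solve~\eqref{eq:system} for~$\mu_{k+1}$, put~$X^{k+1}=X^k+\Span\{\varphi_{\mu_{k+1}}\}$, increase~$k$ by one and go to~2.
\end{enumerate}
\end{algorithm}

A selected parameter has residual zero from then on, so the algorithm terminates. The true error, and the greedy constant achieved in step~$k<N$, are
\[
 \sigma_k=\max_{\mu\in\cP}\dist(\varphi_\mu,X^k),\qquad \gamma_k=\frac{\dist(\varphi_{\mu_{k+1}},X^k)}{\sigma_k}\in(0,1].
\]
A procedure is \emph{weak greedy with constant~$\gamma$} if~$\gamma_k\ge\gamma$ for all~$k<N$.

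\begin{theorem}[Greedy constants and approximation error]\label{thm:main}
Every run of Algorithm~\ref{alg:greedy} satisfies~$\sigma_N\le\eps$ and has the following properties.
\begin{enumerate}
\item[(i)] For every set~$J\subset\{0,\dots,N-1\}$ of~$n$ steps,
\[
 \prod_{k\in J}\gamma_k\ge\frac{1}{(1+\omega)^n\,V_n(\cZ)} .
\]
\item[(ii)] For every~$s\ge1$, at most~$D(\cZ,s)$ steps have~$\gamma_k<\frac{1}{(1+\omega)s}$.
\item[(iii)] For~$0\le n\le N$,
\[
 \sigma_n^{\,n+1}\le(1+\omega)^n\,V_n(\cZ)\,V_{n+1}(\cM)\qquad\text{and}\qquad\rho_n\le v_{n+1}(\cZ)\,v_{n+1}(\cM).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Comparing a parameter with a nearest training parameter and using~\eqref{eq:reliable}, we get~$\sigma_k\le\rho_k+C_\varphi\delta\le\rho_k+\omega\tilde\eps$. Hence~$\sigma_N\le\eps$, and~$\sigma_k\le(1+\omega)\rho_k$ for~$k<N$.

Whenever~$\rho_k>0$, put~$a_k=\dist(\varphi_{\mu_{k+1}},X^k)>0$ and~$\theta_k=\rho_k/a_k$. Then
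\[
 \gamma_k\ge\frac{1}{(1+\omega)\theta_k}\qquad\text{for }k<N .
\]
Lemma~\ref{lem:dual} applies to any set of such indices, with~$W_k=X^k$, $x_k=\varphi_{\mu_{k+1}}$ and~$\nu_k=\mu_{k+1}$. It shows that a product of~$n$ of the numbers~$\theta_k$ is at most~$V_n(\cZ)$, and that at most~$D(\cZ,s)$ of them exceed~$s$. This proves~(i) and~(ii).

The sequences~$\sigma_k$ and~$\rho_k$ are nonincreasing. Therefore
\[
 \sigma_n^{\,n+1}\le\Big(\prod_{k<n}\gamma_k^{-1}\Big)\,\sigma_n\prod_{k<n}a_k
 \qquad\text{and, if }\rho_n>0,\qquad
 \rho_n^{\,n+1}\le\prod_{k\le n}\theta_k\prod_{k\le n}a_k .
\]
Both~$\sigma_n\prod_{k<n}a_k$ and~$\prod_{k\le n}a_k$ are volumes spanned by~$n+1$ elements of~$\cM$. This gives~(iii).
\end{proof}

Since~$V_1(\cZ)=C_\Lambda$, part~(i) with~$n=1$ and~$\omega=C_\varphi/C_\Lambda$ is exactly~\eqref{eq:old}. Applying that estimate to each step separately replaces~$V_n(\cZ)$ by~$C_\Lambda^n$. We will see that~$V_n(\cZ)$ is often even bounded in~$n$.

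\begin{corollary}[Convergence rate and basis size]\label{cor:rate}
Let~$d_j(\cM)\le C_0(j+1)^{-\alpha}$ for all~$j\ge0$, with~$\alpha>0$, and put~$C_\alpha=(2e)^{\alpha+1/2}(1+\omega)$. Then
\[
 \sigma_{n-1}\le(1+\omega)\rho_{n-1}\le C_\alpha\,v_n(\cZ)\,C_0\,n^{-\alpha}\qquad\text{for }1\le n\le N .
\]
If~$V_\infty\coloneqq\sup_nV_n(\cZ)$ is finite, then~$N\le\max\{\log_2V_\infty,\ (2C_\alpha C_0/\eps)^{1/\alpha}\}$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main}(iii) and Lemma~\ref{lem:vol}. If~$N>\log_2V_\infty$, then~$v_N(\cZ)\le2$ and thus~$\eps<(1+\omega)\rho_{N-1}\le2C_\alpha C_0N^{-\alpha}$.
\end{proof}

\begin{remark}[Online error]
Let~$C_L$ be a Lipschitz constant of~$\mu\mapsto L_\mu$. Inserting the reduced solution of a nearest training parameter gives
\[
 \min_{q\in X^N}\eta_\mu(q)\le(1+C_L\delta)\tilde\eps+C_\Lambda C_\varphi\delta\qquad\text{for all }\mu\in\cP .
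\]
For small~$\delta$, the online error is therefore at most~$\eps$ on all of~$\cP$. The bounds of Corollary~\ref{cor:rate} do not depend on~$\delta$.
\end{remark}

\subsection{Optimality of the Constants}
We now keep the system and the weights fixed and vary only the targets. Every sequence of heights in~$\cZ$ then arises, up to an arbitrarily small error, as a lower bound for the losses of an actual run. Since~$\omega$ can be arbitrarily small, neither~$V_n(\cZ)$ nor~$D(\cZ,s)$ can be lowered in Theorem~\ref{thm:main}.

\begin{theorem}[Optimality for each system]\label{thm:sharp}
Assume that~$\dim X=\infty$, that~$\cP$ has no isolated points, that~$M$ is boundedly invertible and that all~$K_\mu$ are compact. Let~$n\ge1$, $s\ge1$ and~$\lambda\in(0,1)$. For each of the two assertions below there are~$\eps_0>0$ and Lipschitz targets~$x_\mu^T$, with~$x_\mu^0=0$, such that every run of Algorithm~\ref{alg:greedy} with~$\eps\le\eps_0$ has~$N\ge n$ and satisfies the assertion.
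\begin{enumerate}
\item[(i)] We have~$\prod_{k<n}\gamma_k\le\dfrac{1}{\lambda V_n(\cZ)}$ and~$\sigma_n^{\,n+1}\ge\lambda\,V_n(\cZ)\,V_{n+1}(\cM)>0$.
\item[(ii)] If~$n\le D(\cZ,s)$, then~$\gamma_k<1/s$ for all~$k<n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose linearly independent vectors~$z_k=L_{\nu_k}^*y_k$ with~$\norm{y_k}\le1$, for~$k<n$. For~(i) we require that their volume exceeds~$\lambda V_n(\cZ)$, and for~(ii) that they form an~$s$-chain. Both properties are stable under small perturbations, so we may take the~$\nu_k$ distinct. Let~$h_k$ be the heights, let~$\nu_n$ be a further parameter, and fix~$c\in(0,1)$.

\emph{Step 1: the snapshots.} Let~$e_k$ be the normalized component of~$z_k$ orthogonal to~$\Span\{z_j:j>k\}$, and put~$Y^k=\Span\{e_0,\dots,e_{k-1}\}$. The~$e_k$ are orthonormal, $z_k\perp Y^k$, and~$\ip{z_k}{e_k}=h_k$. For~$k<n$ choose~$\psi_k\in Y^{k+1}$ with
\begin{equation}\label{eq:psi}
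 \norm{L_{\nu_k}\psi_k}=1,\qquad L_{\nu_k}\psi_k\perp L_{\nu_k}Y^k .
\end{equation}
Then~$Y^{k+1}=Y^k+\Span\{\psi_k\}$, and
\begin{equation}\label{eq:small}
 h_k\dist(\psi_k,Y^k)=|\ip{\psi_k}{z_k}|=|\ip{L_{\nu_k}\psi_k}{y_k}|\le1 .
\end{equation}
The vectors orthogonal to both~$Y^n$ and~$L_{\nu_n}^*L_{\nu_n}Y^n$ form an infinite-dimensional subspace. As~$K_{\nu_n}$ is compact, this subspace contains a unit vector~$x$ with~$\norm{L_{\nu_n}x}\le1/c$. The vector~$\psi_n=x/\norm{L_{\nu_n}x}$ satisfies~\eqref{eq:psi} for~$k=n$, is orthogonal to~$Y^n$, and has norm at least~$c$.

\emph{Step 2: the targets.} Choose~$1=c_0>c_1>\dots>c_n=c$ and~$\xi\in(0,1)$ such that~$(1-\xi)^2c_k>(1+\xi)c_{k+1}$ for all~$k<n$. The function~$\mu\mapsto\dist(L_\mu\psi_j,L_\mu Y^k)$ is continuous, being a quotient of two volumes with nonzero denominator. It vanishes if~$j<k$. If~$j\ge k$, it equals one at~$\nu_j$ by~\eqref{eq:psi}. Choose~$r>0$ such that the open balls~$O_j\subset\cP$ of radius~$r$ around the~$\nu_j$ are disjoint, and such that for all~$k\le j$ this function takes values in~$[1-\xi,1+\xi]$ on~$O_j$. Define
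\[
 \varphi_\mu=\sum_{j=0}^nc_j\max\{0,\,1-\norm{\mu-\nu_j}/r\}\,\psi_j .
\]
This is the solution of~\eqref{eq:system} for~$x_\mu^0=0$ and the Lipschitz target~$x_\mu^T=-M^{-1}L_\mu\varphi_\mu$ in formulation~(O), or~$x_\mu^T=-M^{-1/2}L_\mu\varphi_\mu$ in formulation~(S).

\emph{Step 3: the run.} Let~$\eps\le\eps_0\coloneqq\min\{C_\varphi\xi r,\,(1-\xi)^2c\}$, so that~$\delta\le\xi r$. Suppose that~$X^k=Y^k$ for some~$k<n$, which is true for~$k=0$. A training parameter within distance~$\delta$ of~$\nu_k$ has a minimal residual of at least~$(1-\xi)^2c_k>\tilde\eps$. Every parameter outside~$O_k$ has a minimal residual of at most~$(1+\xi)c_{k+1}$, which is smaller. So the algorithm continues and selects a point of~$O_k$, and~$X^{k+1}=Y^{k+1}$.

Consequently, $\sigma_k\ge\sigma_n=c\norm{\psi_n}\ge c^2$ for~$k\le n$, and~\eqref{eq:small} gives~$\gamma_k\le1/(c^2h_k)$ for~$k<n$. Every element of~$\cM$ lies on one of the segments~$[0,c_j\psi_j]$. Using~\eqref{eq:small} again, we find
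\[
 0<V_{n+1}(\cM)\prod_{k<n}h_k\le\sigma_n\le c^{-2n}\sigma_n^{\,n+1}.
\]
Both assertions follow when~$c$ is close enough to one.
\end{proof}

\section{The Constants for Classes of Control Systems}\label{sec:classes}
By the previous section, it remains to estimate volumes and chains in~$\cZ$. We begin with a qualitative result, and then determine the worst case for Lipschitz and for holomorphic families. Below, $P_W$~is the orthogonal projection onto~$W$.

\subsection{The Limit for Long Runs}
Let~$\norm{L}_{\mathrm{ess}}$ denote the distance of an operator~$L$ to the operators of finite rank.

\begin{theorem}[The essential norm replaces the norm]\label{thm:ess}
We have
\[
 \lim_{n\to\infty}v_n(\cZ)=C_{\mathrm{ess}}\coloneqq\sup_{\mu\in\cP}\norm{L_\mu}_{\mathrm{ess}},
\]
and~$D(\cZ,s)<\infty$ for every~$s>C_{\mathrm{ess}}$. If~$\dim X=\infty$ and all~$K_\mu$ are compact, then~$C_{\mathrm{ess}}=1$.
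\end{theorem}
\begin{proof}
For a finite-dimensional space~$W$ we have~$\sup_{z\in\cZ}\dist(z,W)=\sup_\mu\norm{L_\mu-L_\mu P_W}\ge C_{\mathrm{ess}}$. Conversely, let~$s>C_{\mathrm{ess}}$. By compactness of~$\cP$ there are finitely many operators~$F_i$ of finite rank such that each~$L_\mu$ is within distance~$s$ of one of them. Then~$\cZ$ lies within distance~$s$ of the sum of the ranges of the~$F_i^*$. Hence~$d_n(\cZ)\to C_{\mathrm{ess}}$, and Lemma~\ref{lem:vol} gives the limit. In particular~$v_n(\cZ)<s$ for large~$n$, which excludes long~$s$-chains. The last claim holds because~$\norm{I}_{\mathrm{ess}}=1$ and compact perturbations do not change the essential norm.
\end{proof}

In the setting of~\cite{KLM}, the operators~$K_\mu$ are compact as soon as~$M$ or all~$B_\mu$ are compact. This includes every system with finitely many scalar controls.

\subsection{Lipschitz Dependence on the Parameter}
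Without any additional smoothness, the mean loss already decays at an algebraic rate.

\begin{theorem}[Mean loss for Lipschitz families]\label{thm:lip}
Let~$\cP\subset\mathbb{R}^p$ with~$p\ge1$, let~$\dim U=m<\infty$, and let~$A_\mu$ and~$B_\mu$ be bounded operators that are Lipschitz in~$\mu$. Then
\[
 v_n(\cZ)\le C\,(1+\kappa\,n^{-1/p}),
\]
with~$C$ independent of~$n$ and~$M$. Conversely, for every~$n$ there is a system with~$X=\ell^2$, $\cP=[0,1]^p$, $m=T=R=1$, $A_\mu=0$ and a $1$-Lipschitz family~$B_\mu$ of norm at most~$2$, such that~$v_n(\cZ)\ge\max\{1,\kappa n^{-1/p}/4\}$ for~$M=\kappa I$.
\end{theorem}
\begin{proof}
We expand
\[
 S_\mu u=\sum_{l\ge0}A_\mu^lB_\mu\int_0^T\frac{(T-t)^l}{l!}u(t)\,dt .
\]
The norm and the Lipschitz constant of~$\mu\mapsto A_\mu^lB_\mu$ are at most~$C^{l+1}$. For each~$l$ with~$2^l\le n$, choose at most~$2^{-l}n$ points~$\nu\in\cP$ with covering radius at most~$C(2^l/n)^{1/p}$. Let~$W$ be the sum of the ranges of all the corresponding operators~$A_\nu^lB_\nu$. Then~$\dim W\le2mn$ and
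\[
 \norm{(I-P_W)S_\mu}\le\sum_{l\ge0}\frac{C^{l+1}}{l!}\Big(\frac{2^l}{n}\Big)^{1/p}\le C'n^{-1/p},
\]
where the terms with~$2^l>n$ are estimated by their norms. So~$L_\mu^*y=y+\kappa F^*S_\mu S_\mu^*E^*y$ is within distance~$1+C\kappa n^{-1/p}$ of~$F^*W$ if~$\norm{y}\le1$. After enlarging~$C$, this gives~$d_j(\cZ)\le1+C\kappa(j+1)^{-1/p}$ for all~$j\ge0$, and Lemma~\ref{lem:vol} applies.

For the converse, take~$n$ disjoint open balls of radius~$r=n^{-1/p}/4$ with centers~$\nu_i\in[0,1]^p$. With the unit vectors~$e_i$ of~$\ell^2$, put
\[
 B_\mu=e_0+\sum_{i=1}^n\max\{0,\,r-|\mu-\nu_i|\}\,e_i .
\]
The vector~$B_\mu$ is an eigenvector of~$L_\mu$ with eigenvalue~$1+\kappa\norm{B_\mu}^2\ge\kappa\norm{B_\mu}$. Hence~$\cZ$ contains the vectors~$\kappa B_{\nu_i}=\kappa(e_0+re_i)$, whose heights are at least~$\kappa r$. It also contains the unit ball.
\end{proof}

\subsection{Holomorphic Families of Parabolic Type}
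The next hypothesis concerns only the operators. The initial and target states remain merely Lipschitz, and~$\cP$ may be infinite-dimensional. In particular, the widths of~$\cM$ may decay slowly.

\begin{assumption}[Holomorphic impulse response]\label{as:hol}
We have~$\dim U=m<\infty$. There are an integer~$p\ge0$, a map~$\vartheta\colon\cP\to[-1,1]^p$, an open set~$O\subset\mathbb{C}^p$ containing~$[-1,1]^p$, a sector~$\Sigma=\{t\in\mathbb{C}:0<|t|<2T,\ |\arg t|<\alpha_0\}$ with~$\alpha_0>0$, and a holomorphic map~$\Phi\colon\Sigma\times O\to\mathcal{L}(U_{\mathbb{C}},X_{\mathbb{C}})$ such that
\[
 \Phi(t,\vartheta(\mu))=e^{tA_\mu}B_\mu R^{-1/2}\quad\text{for }0<t\le T,\qquad\norm{\Phi(t,\zeta)}\le b\,|t|^{-\beta}\quad\text{on }\Sigma\times O,
\]
with constants~$b>0$ and~$0\le\beta<1/2$.
\end{assumption}

For finite~$m$, this holds with~$\beta=0$ if~$A_\mu$ and~$B_\mu$ are bounded and affine in~$\vartheta(\mu)$. Positive~$\beta$ allows for analytic semigroups with unbounded control operators, as in the example below. For a single such system, the fast decay of the eigenvalues of the Gramian is known, see~\cite{St} and the references there. We need one majorant for the whole family.

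\begin{theorem}[Number of poor steps for holomorphic families]\label{thm:hol}
Under Assumption~\ref{as:hol} there is a constant~$C$, depending only on~$p$, $T$, $\alpha_0$, $O$ and~$\beta$, such that
\begin{align}
 \log V_\infty&\le Cm\log^{p+3}(2+\kappa b^2),\label{eq:V}\\
 D(\cZ,s)&\le\frac{Cm}{\log s}\log^{p+3}(2+\kappa b^2)&&\text{for }s>1,\label{eq:DZ}\\
 D(\cK,s)&\le Cm\log^{p+3}(2+\kappa b^2/s)&&\text{for }s>0.\label{eq:DK}
\end{align}
Conversely, for all~$m$, $p$ and~$T$ there is one system that, with~$M=\kappa I$, satisfies Assumption~\ref{as:hol} and the hypotheses of Theorem~\ref{thm:sharp}, and for which
\begin{equation}\label{eq:lower}
 D(\cZ,s)\ge\frac{c\,m}{\log(3s)}\log^{p+3}\kappa\qquad\text{for }s\ge1\text{ and }\kappa\ge\kappa_0(s).
\end{equation}
Here~$c>0$, $\kappa_0(s)$ and the constants in Assumption~\ref{as:hol} do not depend on~$m$ or~$\kappa$.
\end{theorem}

Since an~$s$-chain of length~$n$ has volume greater than~$s^n$, the bound~\eqref{eq:V} implies~\eqref{eq:DZ}, and~\eqref{eq:lower} shows that the order in~\eqref{eq:V} is attained as well. The proof uses one lemma for each direction.

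\begin{lemma}[Upper bounds from a common majorant]\label{lem:majorant}
Let~$\Lambda_\mu\le\Gamma$ for all~$\mu\in\cP$, where~$\Gamma$ is self-adjoint and of trace class. Then
\[
 V_\infty\le\det\big(I+2\kappa(1+\kappa\norm{\Gamma})\Gamma\big),\qquad 2^{D(\cK,s)}\le\det\big(I+4s^{-2}\kappa^2\norm{\Gamma}\,\Gamma\big).
\]
\end{lemma}
\begin{proof}
Let~$Q\ge0$ be of trace class, and let~$H_\mu$ be operators with~$\norm{H_\mu x}^2\le\ip{(I+Q)x}{x}$ for all~$x$. Then~$(I+Q)^{-1/2}H_\mu^*$ is a contraction. So all vectors~$H_\mu^*y$ with~$\norm{y}\le1$ lie in the image of the unit ball under~$(I+Q)^{1/2}$. An operator multiplies~$n$-dimensional volumes by at most the product of its~$n$ largest singular values. Hence any finite number of these vectors span a volume of at most~$\det(I+Q)^{1/2}$.

Put~$a=\kappa(1+\kappa\norm{\Gamma})$. From~$K_\mu=\kappa E\Lambda_\mu F$ and the Cauchy--Schwarz inequality for the form of~$\Lambda_\mu$ we get
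\[
 \norm{L_\mu x}^2\le\norm{x}^2+2\kappa\ip{\Lambda_\mu Fx}{E^*x}+\kappa^2\norm{\Lambda_\mu Fx}^2\le\ip{(I+Q)x}{x},
\]
where~$Q=a(E\Gamma E^*+F^*\Gamma F)$. The map~$x\mapsto(E^*x,Fx)$ has norm at most~$\sqrt2$. Therefore the ordered eigenvalues of~$Q$ are bounded by those of~$2a(\Gamma\oplus\Gamma)$, and~$\det(I+Q)\le\det(I+2a\Gamma)^2$. Taking~$H_\mu=L_\mu$ gives the first bound.

For the second, take~$H_\mu=2s^{-1}K_\mu^*$ and~$Q=4s^{-2}\kappa^2\norm{\Gamma}E\Gamma E^*$. An~$s$-chain of length~$n$ in~$\cK$, multiplied by~$2/s$, has volume greater than~$2^n$.
\end{proof}

\begin{lemma}[Long chains from a large width]\label{lem:chain}
Let~$\dim X=\infty$, $s\ge1$ and~$n,r\in\mathbb{N}$. If~$d_{n-1}(\cZ)>\Theta\coloneqq2(3s)^r$, then~$D(\cZ,s)\ge nr$.
\end{lemma}
\begin{proof}
As in Auerbach's lemma, choose~$z_1,\dots,z_n\in\cZ$ with volume at least~$\Theta V_n(\cZ)/d_{n-1}(\cZ)$. Replacing one~$z_i$ by an arbitrary element of~$\cZ$ gives a volume of at most~$V_n(\cZ)$. Hence each~$z_i$ has distance at least~$\Theta$ from the span of the others. The dual basis~$\psi_1,\dots,\psi_n$ in the span of the~$z_i$ thus satisfies~$\norm{\psi_i}\le1/\Theta$.

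Choose orthonormal vectors~$e_{i,l}$ that are orthogonal to all~$z_j$, and put
\[
 z_{i,l}=\frac{(3s)^l}{\Theta}z_i+\frac12e_{i,l},\qquad1\le i\le n,\quad1\le l\le r .
\]
The image of the unit ball under any~$L_\mu^*$ is convex and contains the unit ball, so~$z_{i,l}\in\cZ$. The vector
\[
 \psi=\Theta\psi_i-2\sum_{1\le l'<l}(3s)^{l'}e_{i,l'}
\]
is orthogonal to~$z_{j,l'}$ whenever~$j\ne i$ or~$l'<l$. Moreover,
\[
 \ip{\psi}{z_{i,l}}=(3s)^l,\qquad\norm{\psi}^2\le\frac{4(3s)^{2l}}{9s^2-1}<\frac{(3s)^{2l}}{s^2}.
\]
Listed by decreasing~$l$, the vectors~$z_{i,l}$ therefore form an~$s$-chain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hol}]
\emph{Step 1: common approximation spaces.} For~$l\ge0$ consider the function~$(t',\zeta)\mapsto\Phi(2^{-l}Tt',\zeta)$ on~$[1/2,1]\times[-1,1]^p$. It is holomorphic and bounded by~$Cb2^{l\beta}$ near a product of closed Bernstein ellipses whose parameter~$\varrho>1$ does not depend on~$l$. By Cauchy's estimates, its tensor Chebyshev series, truncated to degree less than~$d$ in each variable, has uniform error at most~$Cb2^{l\beta}\varrho^{-d}$.

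Let~$W\subset X$ be the sum of the ranges of the real parts of the retained coefficients, over all~$l<d$. Then~$\dim W\le md^{p+2}$, and~$W$ increases with~$d$. Splitting~$(0,T]$ into the intervals~$(2^{-l-1}T,2^{-l}T]$ with~$l<d$ and the remainder~$(0,2^{-d}T]$, we obtain
\begin{align*}
 \norm{(I-P_W)S_\mu}^2&\le\int_0^T\norm{(I-P_W)\Phi(t,\vartheta(\mu))}^2\,dt\\
 &\le Cb^2\Big(\varrho^{-2d}\sum_{l\ge0}2^{-l(1-2\beta)}+2^{-d(1-2\beta)}\Big).
\end{align*}
Take~$d$ to be a suitable fixed multiple of~$j$. This yields increasing orthogonal projections~$P_j$ with~$P_0=0$ and
\[
 n_j\coloneqq\operatorname{rank}P_j\le Cmj^{p+2},\qquad\norm{(I-P_j)S_\mu}\le b_12^{-j}\qquad\text{for all }j\ge0,\ \mu\in\cP,
\]
where~$b_1=Cb$.

\emph{Step 2: the majorant.} Put~$\Pi_j=P_j-P_{j-1}$. Then~$S_\mu^*x=\sum_{j\ge1}S_\mu^*(I-P_{j-1})\Pi_jx$, and the Cauchy--Schwarz inequality gives
\[
 \ip{\Lambda_\mu x}{x}\le4b_1^2\Big(\sum_{j\ge1}2^{-j}\norm{\Pi_jx}\Big)^2\le\ip{\Gamma x}{x},\qquad\Gamma\coloneqq4b_1^2\sum_{j\ge1}2^{-j}\Pi_j .
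\]
The operator~$\Gamma$ is of trace class, and~$\norm{\Gamma}\le2b_1^2$. For~$a>0$ put~$\xi_j=4ab_1^22^{-j}$. Summation by parts shows that
\[
 \log\det(I+a\Gamma)=\sum_{j\ge1}n_j\log\frac{1+\xi_j}{1+\xi_j/2}\le Cm\sum_{j\ge1}j^{p+2}\min\{1,\xi_j\}\le Cm\log^{p+3}(2+ab^2).
\]
In the last step we split the sum at~$j=\log_2(2+4ab_1^2)$. Lemma~\ref{lem:majorant} now yields~\eqref{eq:V} and~\eqref{eq:DK}, and~\eqref{eq:DZ} follows.

\emph{Step 3: the example.} First let~$m=1$. Take~$\cP=[-1,1]^{\max\{p,1\}}$, $R=1$, and~$X=\ell^2(\mathbb{N}\times\mathbb{N}_0^p)$ with indices~$(i,\mathbf{n})$. With the tensor Chebyshev polynomials~$\mathsf{T}_{\mathbf n}$, put
\[
 A=\operatorname{diag}(-i^2),\qquad B_\mu=\big(2^{-|\mathbf n|}\mathsf{T}_{\mathbf n}(\mu)\big)_{i,\mathbf n},\qquad\Phi(t,\zeta)=\big(e^{-i^2t}\,2^{-|\mathbf n|}\mathsf{T}_{\mathbf n}(\zeta)\big)_{i,\mathbf n}.
\]
For~$p=0$ this is, up to scaling, the heat equation on~$(0,\pi)$ with Neumann boundary control and the constant mode removed. Inside the Bernstein ellipses with parameter~$3/2$ we have~$|\mathsf{T}_{\mathbf n}|\le(3/2)^{|\mathbf n|}$. Also~$\sum_i|e^{-i^2t}|^2\le C|t|^{-1/2}$ for~$|\arg t|<\pi/4$. So Assumption~\ref{as:hol} holds with~$\beta=1/4$. The Gramians are of trace class, and Cauchy's estimates show that~$S_\mu$ is Lipschitz in~$\mu$. For general~$m$ we take the direct sum of~$m$ copies.

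Average~$\Lambda_\mu$ over~$\mu$ with respect to the product arcsine distribution. By orthogonality of the~$\mathsf{T}_{\mathbf n}$, the mean in each copy is~$H^T\otimes\operatorname{diag}(w_{\mathbf n})$, where
\[
 H^T_{ij}=\frac{1-e^{-(i^2+j^2)T}}{i^2+j^2},\qquad w_{\mathbf n}\ge2^{-p}4^{-|\mathbf n|}.
\]
By Appendix~\ref{app:cauchy}, for all large integers~$\ell$ the matrix~$H^T$ has a principal submatrix of size~$\ell^2$ whose eigenvalues are at least~$e^{-16\ell}$. We restrict also to~$\mathbf n\in\{0,\dots,\ell-1\}^p$. This gives a subspace of dimension~$n=m\ell^{p+2}$ on which the mean of~$\ip{\Lambda_\mu x}{x}$ is at least~$e^{-C_1\ell}\norm{x}^2$, with~$C_1=C_1(p)$.

If~$\dim W<n$, this subspace contains a unit vector~$x\perp W$. For some~$\mu$ we then have
\[
 \dist(L_\mu^*x,W)\ge\ip{L_\mu^*x}{x}\ge\kappa e^{-C_1\ell}.
\]
With~$\ell=\lfloor\log\kappa/(2C_1)\rfloor$ it follows that~$d_{n-1}(\cZ)\ge\kappa^{1/2}$. For large~$\kappa$, Lemma~\ref{lem:chain} applies with~$r=\lfloor\log\kappa/(4\log(3s))\rfloor$ and gives~\eqref{eq:lower}.
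\end{proof}

Under Assumption~\ref{as:hol}, if~$d_j(\cM)\le C_0(j+1)^{-\alpha}$ for all~$j\ge0$, Corollary~\ref{cor:rate} now bounds the basis size of Algorithm~\ref{alg:greedy} by
\[
 N\le(2C_\alpha C_0/\eps)^{1/\alpha}+Cm\log^{p+3}(2+\kappa b^2).
\]

\begin{remark}[Dependence on the mesh size]
Consider the finite difference heat equation with Dirichlet boundary control from~\cite[Section~6.2]{KLM}, with mesh size~$h$, the discrete~$L^2$ norm and~$M=\kappa I$. There~$m=2$, $A_\mu=\mu_1A_h$ and~$B_\mu=\mu_1B_h$, where~$\mu_1\in[1,2]$, $A_h=A_h^*\le0$ and~$\norm{B_h}=h^{-3/2}$. Since~$\norm{e^{zA_h}}\le1$ for~$\operatorname{Re}z\ge0$, Assumption~\ref{as:hol} holds with~$p=1$, $\beta=0$ and~$b\le Ch^{-3/2}$, on domains independent of~$h$. Hence at most~$C\log^4(2+\kappa h^{-3})$ steps have~$\gamma_k<1/(2+2\omega)$. In contrast, the normalized first coordinate vector~$x$ satisfies~$\norm{B_\mu^*e^{tA_\mu}x}\ge ch^{-3/2}$ for~$t\le ch^2$. So~$C_\Lambda\ge c\kappa/h$, and the constant~\eqref{eq:old} is~$\mathcal{O}(h/\kappa)$.
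\end{remark}

\section{An Almost Strong Greedy Algorithm}\label{sec:reject}
Theorem~\ref{thm:sharp} shows that Algorithm~\ref{alg:greedy} can make poor steps. We now keep such snapshots out of the reduced basis and use them to improve the error estimator instead.

\subsection{Learning from Rejected Snapshots}
All computed snapshots are stored in an auxiliary space~$W\supset X^k$. The estimator compares the two spaces, in the spirit of~\cite{HORU}, after one step of Sloan's iteration~\cite{Sl}. A residual term keeps it reliable without a saturation assumption.

\begin{algorithm}[Greedy procedure with rejections]\label{alg:reject}
The input consists of~$\eps>0$, $\omega>0$ and~$\tau\in(0,1]$.
\begin{enumerate}
\item Initialize as in Algorithm~\ref{alg:greedy}, and put~$W=\{0\}$.
\item For each~$\mu\in\Ptr$, let~$w_\mu$ minimize~$\eta_\mu$ over~$W$, put~$r_\mu=f_\mu-L_\mu w_\mu$, and let~$q_\mu$ minimize~$\eta_\mu$ over~$r_\mu+W$. Put
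\[
 \Delta(\mu)=\dist(q_\mu,X^k)+\eta_\mu(q_\mu).
\]
\item Let~$\nu$ maximize~$\Delta$. If~$\Delta(\nu)\le\tilde\eps$, return~$N=k$ and~$X^N$. Otherwise compute~$\varphi_\nu$.
\item If~$\Delta(\nu)\le(1+\tau)\dist(\varphi_\nu,X^k)$, \emph{accept}: put~$\mu_{k+1}=\nu$ and~$X^{k+1}=X^k+\Span\{\varphi_\nu\}$, add~$\varphi_\nu$ to~$W$, and increase~$k$ by one. Otherwise \emph{reject}: add~$\varphi_\nu$ and~$r_\nu$ to~$W$. In both cases go to~2.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Greedy constant close to one in every step]\label{thm:reject}
Algorithm~\ref{alg:reject} terminates with~$\sigma_N\le\eps$ and is a weak greedy algorithm with constant
\[
 \gamma=\frac{1}{(1+\tau)(1+\omega)} .
\]
The number of rejections satisfies
\[
 N_{\mathrm{rej}}\le D(\cZ,2)+D(\cK,\tau/8).
\]
This bound does not depend on~$\eps$, on the training set, or on the initial and target states. It is finite if all~$K_\mu$ are compact, and at most~$Cm\log^{p+3}(2+\kappa b^2/\tau)$ under Assumption~\ref{as:hol}.
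\end{theorem}
\begin{proof}
By~\eqref{eq:reliable} and the triangle inequality,
\begin{equation}\label{eq:Delta}
 \dist(\varphi_\mu,X^k)\le\Delta(\mu)\le\dist(\varphi_\mu,X^k)+2\eta_\mu(q_\mu).
\end{equation}
If~$\varphi_\mu\in W$, then~$r_\mu=0$ and~$q_\mu=\varphi_\mu$, so~$\mu$ cannot be rejected. If~$\varphi_\mu\in X^k$, then~$\Delta(\mu)=0$. Thus each training parameter is rejected at most once and accepted at most once, and the algorithm terminates. In every pass, \eqref{eq:Delta}~gives~$\sigma_k\le\Delta(\nu)+\omega\tilde\eps$. At termination this is at most~$\eps$. At an acceptance it is at most~$(1+\omega)\Delta(\nu)\le\gamma^{-1}\dist(\varphi_\nu,X^k)$.

Now consider a rejection, and let~$W$ be the auxiliary space before its update. Put~$e=\varphi_\nu-w_\nu\notin W$ and~$x=K_\nu e=r_\nu-e$. Both vectors belong to all later auxiliary spaces. Since~$\varphi_\nu-r_\nu=w_\nu-x$, we have~$\eta_\nu(q_\nu)=\dist(L_\nu x,L_\nu W)$. The rejection, \eqref{eq:Delta} and~$X^k\subset W$ imply
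\begin{equation}\label{eq:rej}
 2\dist(L_\nu x,L_\nu W)>\tau\dist(\varphi_\nu,X^k)\ge\tau\dist(e,W).
\end{equation}
Call the rejection of the first kind if~$\dist(L_\nu y,L_\nu W)>2\dist(y,W)$ for~$y=e$ or for~$y=x$. Such a vector~$y$ is not in~$W$. Choosing one for each rejection of the first kind, we see from Lemma~\ref{lem:dual} that there are at most~$D(\cZ,2)$ of them.

For any other rejection, the minimality of~$w_\nu$ gives
\[
 \norm{e}\le\norm{L_\nu e}=\dist(L_\nu e,L_\nu W)\le2\dist(e,W).
\]
Together with~\eqref{eq:rej} this yields~$4\dist(x,W)>\tau\norm{e}/2$. So~$x/\norm{e}\in\cK$ has distance greater than~$\tau/8$ from~$W$, which contains the corresponding vectors of all earlier rejections. In reverse chronological order these vectors form a~$(\tau/8)$-chain in~$\cK$. This proves the bound on~$N_{\mathrm{rej}}$.

If all~$K_\mu$ are compact, then~$D(\cZ,2)<\infty$ by Theorem~\ref{thm:ess}. Moreover, $\cK$~is then totally bounded, since~$\mu\mapsto K_\mu$ is continuous in norm on a compact set. The members of an~$s$-chain are~$s$-separated, so~$D(\cK,s)<\infty$ for all~$s>0$. The last claim follows from~\eqref{eq:DZ} and~\eqref{eq:DK}.
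\end{proof}

\subsection{Comparison of Computational Costs}
As in~\cite[Section~5]{KLM}, the expensive operations are the solution of~\eqref{eq:system} and the application of a Gramian to a vector. We assume that products with basis vectors are stored. Algorithm~\ref{alg:greedy} then needs~$N$ solutions, and~$N$ Gramian products per training parameter.

Algorithm~\ref{alg:reject} makes~$N+N_{\mathrm{rej}}+1$ passes. Each pass requires the product~$L_\mu r_\mu$, and~$\dim W\le N+2N_{\mathrm{rej}}$ at the end. It therefore needs at most~$N+N_{\mathrm{rej}}$ solutions, and at most~$2N+3N_{\mathrm{rej}}+1$ Gramian products per training parameter. For compact Gramians and large~$N$, an almost strong greedy basis thus costs asymptotically the same number of solutions as a basis of equal size from Algorithm~\ref{alg:greedy}, and at most twice as many products. Neither algorithm requires knowledge of~$C_\Lambda$.

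\section{Conclusion and Outlook}\label{sec:conclusion}
The constant~\eqref{eq:old} bounds a single step of the greedy control algorithm, whereas a whole run is governed by the volumes and chains of the set~$\cZ$. Under the hypotheses of Theorem~\ref{thm:sharp}, these quantities describe the worst case exactly, up to the effect of the training set. For holomorphic families of parabolic type with finitely many controls, a large terminal weight spoils only polylogarithmically many steps, and Algorithm~\ref{alg:reject} keeps poor snapshots out of the basis altogether.

Some limitations remain. The fineness of the training set still depends on~$C_\varphi$, and snapshots and Gramian products are taken to be exact. The targets in Theorem~\ref{thm:sharp} are adapted to the system, the weights and~$n$, and may have large Lipschitz constants. It would be interesting to determine the worst case for targets of prescribed smoothness, and to test Algorithm~\ref{alg:reject} numerically.

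\appendix
\section{A Lower Bound for the Gramian of the Heat Equation}\label{app:cauchy}
We prove the property of~$H^T$ used in Step~3 of the proof of Theorem~\ref{thm:hol}, by the classical method of Cauchy determinants: for all large~$\ell$, some principal submatrix of size~$\ell^2$ has no eigenvalue below~$e^{-16\ell}$.

\begin{proof}
Put~$i_1=\ell$ and~$i_{k+1}=\lceil(1+1/\ell)i_k\rceil\le(1+2/\ell)i_k$. The numbers~$a_k=i_k^2$, for~$1\le k\le\ell^2$, satisfy
\[
 \ell^2\le a_k\le\ell^2e^{4\ell},\qquad\log(a_{k+1}/a_k)\ge1/\ell .
\]
Let~$H=(1/(a_j+a_k))_{j,k}$, which is a positive-definite Gram matrix. Cauchy's determinant formula gives
\[
 (H^{-1})_{kk}=2a_k\prod_{j\ne k}\Big(\frac{a_k+a_j}{a_k-a_j}\Big)^2\le2a_k\exp\Big(4\sum_{j\ge1}\log\coth\frac{j}{2\ell}\Big)\le2a_ke^{\pi^2\ell}.
\]
Here we compared the sum with an integral and used~$\int_0^\infty\log\coth(x/2)\,dx=\pi^2/4$. Hence
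\[
 \norm{H^{-1}}\le\operatorname{tr}H^{-1}\le2\ell^4e^{(4+\pi^2)\ell}\le e^{15\ell}
\]
for large~$\ell$. The submatrix of~$H^T$ with the indices~$i_k$ differs from~$H$ by at most~$e^{-2\ell^2T}/(2\ell^2)$ in each entry, and thus by at most~$e^{-2\ell^2T}$ in norm. Its smallest eigenvalue is therefore at least~$e^{-15\ell}-e^{-2\ell^2T}$, which exceeds~$e^{-16\ell}$ for large~$\ell$.
\end{proof}
\end{document}
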